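# Diameter in Sliding Windows and Superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask which geometries allow the diameter of the last $N$ points of a stream to be approximated within a factor smaller than 3, the optimal factor for small memory and a distance oracle. For every normed space we give a deterministic $(2+\varepsilon)$-approximation storing $O(J^2\varepsilon^{-1}\log\alpha)$ points. Here $\alpha$ is a known bound on the aspect ratio, and $J$ is a parameter of the norm that is finite for all $\varepsilon$ exactly in superreflexive spaces.

Conversely, every Banach space that is not superreflexive has an equivalent norm in which any factor below 3 requires $\Omega(\sqrt N/\log N)$ memory cells, each holding an input point or $O(\log N)$ bits. For the worst equivalent norm, the approximation threshold with a number of cells independent of $N$ is therefore 1 in finite dimension, 2 in infinite-dimensional superreflexive spaces, and 3 otherwise.

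For fixed $\varepsilon$ and $\alpha$ in dimension $d$, our algorithm stores polynomially many points for Schatten norms, quasi-polynomially many for symmetric norms, and $2^{O(\sqrt d)}$ for all norms. Some norms require $2^{\Omega(d^{1/4})}$ bits for the factor $3-\varepsilon$. Finally, in $L_p$ with $1\le p<\infty$, sliding windows and insertion-only streams have the same threshold.

**Keywords and phrases** Streaming, Diameter, Sliding Windows, Superreflexivity

## 1 Introduction

In an insertion-only stream, the first point and its farthest neighbor approximate the diameter within a factor 2. In a sliding window, the first point expires. Cohen-Addad, Schwiegelshohn and Sohler [10] showed that this has a price: with a distance oracle, the factor $3+\varepsilon$ is possible in small space, and smaller factors require polynomially many points.

Data usually comes as vectors or matrices, and the algorithm knows the norm. The oracle lower bound says nothing about this situation. We identify the geometric property that decides whether the loss from 2 to 3 can occur.

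### Our Contribution

Let $\rho(X)$ be the infimum of the factors achievable in the space $X$ with a number of memory cells independent of the window size. A cell holds an input point or $O(\log N)$ bits. Our main result (Theorem 13) is that for every nonzero real Banach space,

$$
\max_{\text{equivalent norms on }X}\rho\;=\;
\begin{cases}
1&\text{if $X$ is finite-dimensional,}\\
2&\text{if $X$ is infinite-dimensional and superreflexive,}\\
3&\text{if $X$ is not superreflexive.}
\end{cases}
$$

The last case includes spaces of type 2 [18], which are far from containing all finite metrics.

The algorithm behind the factor 2 works for every norm. It returns a pair of points and never stores an expired point. For a $(2+\varepsilon)$-approximation it stores $O(\log\alpha)$ times the following number of points (Theorems 2 and 5).

| Norm | Points |
|---|---|
| $L_p$ or Schatten-$p$, fixed $1<p<\infty$ | $2^{O(\varepsilon^{-\max(2,p)})}$ |
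| Any Schatten norm on $m\times m$ matrices, including the trace and operator norms | $m^{O(\varepsilon^{-2})}$ |
| Any symmetric norm on $\mathbb R^d$ | $d^{O(\varepsilon^{-4}\log d)}$ |
| Any norm on $\mathbb R^d$ | $2^{O(\sqrt d/\varepsilon)}$ |

The last row cannot be made polynomial, however the memory is used. There are norms of dimension $O(\varepsilon^{-2}\log^4N)$ for which estimating the diameter within $3-\varepsilon$ takes $\Omega(\sqrt N)$ bits (Theorem 12).

For uniformly stable metric spaces, which include $L_p$ for $1\le p<\infty$, we characterize $\rho$ for the given distance and show that it equals the insertion-only threshold (Theorem 8). For $L_p$ with $1\le p\le2$ its value is $2^{1/p}$. In particular, $L_1$ shows that the change of norm in the main result cannot be omitted.

All results concern space, and we make no claims about update time. We do not determine $\rho$ for every individual norm. The gap between the exponents $d^{1/4}$ and $d^{1/2}$ also remains open.

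### Techniques

Our algorithm keeps a list of checkpoints and prunes it in the manner of a smooth histogram [8], but with a geometric test. A checkpoint is deleted when the convex hull of the earlier checkpoints nearly meets the convex hull of the later ones. Forgotten points are close to all of the first hull, and future points will be compared with the second. The place where the hulls meet thus replaces the first point of an insertion-only stream. A list that cannot be pruned is exactly the kind of sequence by which James [17] characterized superreflexivity.

Our lower bounds use the buckets, forgotten point and final query point of [10]. As in [15], only one random bucket is special. The new difficulty is that the algorithm sees the points themselves and might recognize the special one. We give each point random labels, so that it becomes special only through labels that arrive later. One version of this construction is a tree, which can be built from James's sequences. Another version admits dimension reduction.

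### Related Work

**Diameter.** In Euclidean space, Feigenbaum et al. [13] and Chan and Sadjad [9] obtain $(1+\varepsilon)$-approximations in sliding windows with space exponential in the dimension. The $(3+\varepsilon)$-approximation of [10] stores $O(\varepsilon^{-1}\log\alpha)$ points in any metric. Blank et al. [6] improve the factor to $1+\sqrt3+\varepsilon$ in Euclidean space. For insertion-only streams, the thresholds are 2 with a distance oracle [16] and $\sqrt2$ in Euclidean space [1].

**k-Center.** Giliberti, Hajiaghayi and Monemizadeh [15] give a $(4+\varepsilon)$-approximation for metric $k$-center in sliding windows, and an $\Omega(\sqrt{kN})$ oracle lower bound for the factor 4. They also show that the Euclidean minimum enclosing ball has the same threshold $2/\sqrt e$ in both streaming models [14]. This is the closest predecessor of Section 4.

**General norms.** Bourgain [7] characterized superreflexivity by embeddings of trees, and we borrow the idea of building trees from James's sequences. Andoni et al. [3] characterized sketchable norms by embeddings. Rounding the sorted coordinates, as we do for symmetric norms, is a standard device [4].

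Section 2 fixes the model. Section 3 contains the algorithm for normed spaces, and Section 4 adapts it to stable spaces. The lower bounds and the main theorem are in Section 5.

## 2 Preliminaries

Points of a known metric space arrive at times $1,2,\dots$. At time $T$ the window consists of the points with arrival time in $(T-N,T]$. The algorithm is given lower and upper bounds on the nonzero distances in the stream, and their ratio is $\alpha\ge2$. Throughout, $0<\varepsilon\le1$.

If the window has diameter $D$, a *$c$-approximation* is a number in $[D/c,D]$. Our algorithms are deterministic and return two window points at such a distance. Our lower bounds apply to randomized algorithms that only return the number and succeed with probability $2/3$ at each fixed time.

A *cell* holds a point of the stream or $O(\log N)$ bits. The algorithm sees the points themselves and may perform arbitrary computations between arrivals. The *threshold* $\rho(X)$ is the infimum of all $c$ such that, for every $\alpha$, a $c$-approximation can be maintained with a number of cells independent of $N$. By [10], $\rho(X)\le3$.

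For a set $S$, let $C_\gamma(S)$ be the set of points of the space that are within distance $\gamma$ of every point of $S$.

All normed spaces are real. A sequence $x_1,\dots,x_n$ in the unit ball of $X$ is *$\varepsilon$-split* if

$$\operatorname{dist}\big(\operatorname{conv}\{x_1,\dots,x_k\},\ \operatorname{conv}\{x_{k+1},\dots,x_n\}\big)>\varepsilon\qquad\text{for all }1\le k<n.$$

By Hahn–Banach, this holds if and only if there are functionals $g_k$ of norm at most 1 and numbers $\theta_k\in[-1,1]$ with

$$g_k(x_i)\le\theta_k\quad(i\le k),\qquad g_k(x_i)>\theta_k+\varepsilon\quad(i>k).\tag{1}$$

The *James length* $J_X(\varepsilon)$ is the supremum of the lengths of $\varepsilon$-split sequences. If $X$ and $Y$ are isomorphic with distortion $K$, then $J_X(\varepsilon)\le J_Y(\varepsilon/K)$.

A Banach space is *superreflexive* if and only if it has an equivalent uniformly convex norm [11]. We use the following characterization.

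▶ **Fact** (James [17]; see also [22, Chapter 11]). *A Banach space $X$ is superreflexive if and only if $J_X(\varepsilon)<\infty$ for all $\varepsilon>0$. If it is not superreflexive, then for every $m$ there are vectors $w_1,\dots,w_m$ and functionals $h_1,\dots,h_m$, all of norm at most 1, with $h_k(w_i)=\frac12$ for $k\le i$ and $h_k(w_i)=0$ for $k>i$.*

## 3 The Diameter Problem in Normed Spaces

### A $(2+\varepsilon)$-Approximation

For an estimate $\gamma$ and a factor $c\ge1$, Algorithm 1 either holds a *certificate*, which is a pair of window points at distance greater than $\gamma$, or guarantees that the diameter is at most $c\gamma$.

It maintains a time $t_0$ and checkpoints $t_1<\dots<t_n$ after $t_0$. Checkpoint $i$ owns a *sample* $S_i$, which contains the point that arrived at time $t_i$, and a *guard set* $G_i$. The guard set accounts for the points forgotten between $t_{i-1}$ and $t_i$. Checkpoints are renumbered after deletions.

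**Algorithm 1** Checkpoint algorithm for the gap $(\gamma,c\gamma)$

```
 1: t_0 ← 0; start with no checkpoints and no certificate
 2: for each point x, arriving at time T, do
 3:    if a point of some S_i or G_i has distance > γ from x then
 4:       u ← newest such point; certificate ← (u, x); t_0 ← time(u)
 5:    t_0 ← max(t_0, T − N); drop the certificate if it has expired
 6:    delete every checkpoint i with t_i ≤ t_0
 7:    add x to the samples selected by the growth rule
 8:    append a checkpoint with time T, sample {x} and guard set ∅
 9:    while some i with 1 < i < n passes the pruning test do
10:       G_{i+1} ← S_{i+1} ∪ … ∪ S_n; delete checkpoint i
```

We specify the growth rule and the pruning test later, since Section 4 uses different ones. The following holds for any choice of them.

▶ **Invariant 1.** Every point of $S_i\cup G_i$ arrived at time $t_i$ or later, and is within distance $\gamma$ of every point that arrived after it.

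Indeed, a point enters a sample only on arrival, and enters a guard set only from a sample of the same or a later checkpoint. Each stored point has therefore been compared with all later arrivals. After line 6, all points in samples and guard sets are newer than $t_0$, so none of them is farther than $\gamma$ from $x$.

We call the rules *$c$-sound* if, whenever $i$ passes the pruning test,

$$\operatorname{dist}(f,q)\le c\gamma\quad\text{for all $f$ that arrived in }(t_{i-1},t_{i+1})\text{ and all }q\in C_\gamma(S_{i+1}\cup\dots\cup S_n).$$

▶ **Invariant 2.**

a) If $f$ arrived in $(t_{i-1},t_i)$ and $q\in C_\gamma(G_i)$, then $\operatorname{dist}(f,q)\le c\gamma$.

b) Any two points that arrived after $t_0$ are within distance $c\gamma$.

▶ **Lemma 1.** *With $c$-sound rules, Invariant 2 holds after every update. If there is no certificate, the window has diameter at most $c\gamma$.*

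**Proof.** The time $t_0$ never decreases. After line 6, the interval $(t_0,t_1)$ is contained in the interval that the same guard set covered before. The checkpoint appended in line 8 has an empty interval, because either $T-1$ is a checkpoint or $t_0=T-1$. Line 10 preserves a) by soundness.

For b), consider the new point $x$ after line 6, and an earlier point $f$ that arrived after $t_0$. If $f$ arrived at a checkpoint, then $\operatorname{dist}(f,x)\le\gamma$ by Invariant 1. Otherwise $f$ arrived in some interval $(t_{i-1},t_i)$. Invariant 1 gives $x\in C_\gamma(G_i)$, so a) applies.

Finally, if there is no certificate, then $t_0=\max(0,T-N)$. ◀

▶ **Theorem 2.** *In every normed space $X$ with $J=J_X(\varepsilon/4)<\infty$, a deterministic sliding window algorithm maintains a $(2+\varepsilon)$-approximate diametral pair with $O(J^2\varepsilon^{-1}\log\alpha)$ cells.*

**Proof.** Put $\delta=\varepsilon/4$. The growth rule never adds a point, so $S_i=\{y_i\}$. Checkpoint $i$ passes the pruning test if there are

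$$a\in\operatorname{conv}\{y_1,\dots,y_{i-1}\},\qquad b\in\operatorname{conv}\{y_{i+1},\dots,y_n\},\qquad\|a-b\|\le\delta\gamma.$$

A point $f$ that arrived after $t_{i-1}$ is within $\gamma$ of $y_1,\dots,y_{i-1}$ by Invariant 1. By convexity it is within $\gamma$ of $a$. Likewise, every $q\in C_\gamma(\{y_{i+1},\dots,y_n\})$ is within $\gamma$ of $b$. Hence the rules are $(2+\delta)$-sound.

When no checkpoint passes the test, the vectors $(y_i-y_1)/\gamma$ with odd $i$ form a $\delta$-split sequence. Thus $n\le2J$ after each update and $n\le2J+1$ during it. Each guard set has at most $2J$ points, so one instance uses $O(J^2)$ cells. Times are stored relative to the current time.

Scale the nonzero distances into $[1,\alpha]$, and run one instance for each power $\gamma$ of $1+\delta$ in $[1/4,\alpha]$. Return the longest certificate, or the newest point twice if there is none. If $D>0$, let $\gamma$ be the largest estimate with $(2+\delta)\gamma<D$. By Lemma 1 its instance holds a certificate, whose length exceeds

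$$\gamma\ge \frac{D}{(2+\delta)(1+\delta)}\ge\frac D{2+\varepsilon}.\qquad◀$$

### Bounding the James Length

We equip a direct sum with the maximum of the two norms.

▶ **Lemma 3.** *Suppose that for some $r\ge2$ and $\beta>0$, all $u,v$ in a normed space $E$ satisfy*

$$\Big\|\frac{u+v}2\Big\|^r+\beta\Big\|\frac{u-v}2\Big\|^r\le\frac{\|u\|^r+\|v\|^r}2.\tag{2}$$

*Let $K=J_Y(\varepsilon)+1$ be finite and $h=\lceil(2/\varepsilon)^r/\beta\rceil$. Then $J_{E\oplus Y}(\varepsilon)<K^h$. In particular, $J_E(\varepsilon)<2^h$.*

**Proof.** Suppose there is an $\varepsilon$-split sequence of length $K^h$. For an interval $I$ of indices, let $\mu(I)\in[0,1]$ be the minimum of $\|u\|^r$ over all $(u,y)$ in the convex hull of the points indexed by $I$. Divide $I$ into $K$ equal subintervals. We claim that one of them has $\mu$-value greater than $\mu(I)+\beta(\varepsilon/2)^r$.

Suppose not, and let $(u_k,y_k)$ attain the minimum for the $k$th subinterval. The midpoint of two such points lies in the hull for $I$, so (2) gives $\|u_k-u_l\|\le\varepsilon$ for all $k,l$. Since $K>J_Y(\varepsilon)$, a convex combination of some prefix of $y_1,\dots,y_K$ is within $\varepsilon$ of a convex combination of the remaining terms. The same combinations of the $u_k$ are also within $\varepsilon$. This contradicts the sequence being $\varepsilon$-split.

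Applying the claim $h$ times gives an interval with $\mu>1$, which is impossible. The last statement is the case $Y=\{0\}$. ◀

▶ **Lemma 4.** $J_X(\varepsilon)\le1+\lceil4/\varepsilon\rceil\, J_{X^*}(\varepsilon/2)$.

**Proof.** In (1), keep at least $(n-1)/\lceil4/\varepsilon\rceil$ indices $k$ whose $\theta_k$ lie in a common interval $[\theta,\theta+\varepsilon/2]$. For a kept index $k$, evaluate the kept functionals at $x_{k+1}$. Those with index at most $k$ exceed $\theta+\varepsilon$, and the others are at most $\theta+\varepsilon/2$. The kept functionals are therefore $\varepsilon/2$-split. ◀

A norm on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

▶ **Theorem 5.** *For $m,d\ge3$, the James length $J_X(\varepsilon)$ is at most*

1. *$2^{O(\varepsilon^{-\max(2,p)})}$ for $L_p$ and Schatten-$p$ with fixed $1<p<\infty$;*
2. *$m^{O(\varepsilon^{-2})}$ for Schatten-$p$ on $m\times m$ matrices and for $\ell_p^m$, uniformly in $1\le p\le\infty$;*
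3. *$d^{O(\varepsilon^{-4}\log d)}$ for every symmetric norm on $\mathbb R^d$;*
4. *$2^{O(\sqrt d/\varepsilon)}$ for every norm on $\mathbb R^d$.*

**Proof.** *Part 1.* These spaces satisfy (2) with $(r,\beta)=(2,p-1)$ for $p\le2$, and with $(r,\beta)=(p,1)$ for $p\ge2$ [5]. Apply Lemma 3.

*Part 2.* For $p\le2$, replacing $p$ by $\max(p,1+1/\ln m)$ changes the norm by a factor at most $e$. Lemma 3 then applies with $r=2$ and $\beta\ge1/\ln m$. For $p>2$ use Lemma 4. The space $\ell_p^m$ is the subspace of diagonal matrices.

*Part 3.* Normalize the norm so that the coordinate vectors have norm 1. For $x$ in the unit ball, let $x^*(1)\ge\dots\ge x^*(d)$ be its sorted absolute coordinates. Define its *envelope* $a$ as follows: for $2^j\le s<2^{j+1}$, let $a(s)$ be the least power of two that is at least $\max(x^*(2^j),1/d)$. Then

$$x^*(s)\le a(s)\le2x^*(\lceil s/2\rceil)+2/d,$$

so $\|a\|\le6$. An envelope is given by a monotone sequence with $\lfloor\log_2d\rfloor+1$ terms and at most as many possible values. Hence there are at most $4d^2$ envelopes. The same statements hold for the dual norm.

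In (1), keep at least $(n-1)/(16d^4)$ indices $k$ for which the $x_k$ share an envelope $a$ and the $g_k$ share an envelope $b$. Then $\sum_sa(s)b(s)\le36$. Let $\pi_x(i)$ be the position of coordinate $i$ in the sorted order of $x$. For a kept vector $x$ and a kept functional $g$, define $d\times d$ arrays by

$$
\begin{aligned}
U(x)_{is}&=x(i)\,b(s)\,[s=\pi_x(i)],&\qquad U'(g)_{is}&=\frac{g(i)}{b(s)}\,[s\le\pi_g(i)],\\
V(x)_{is}&=\frac{x(i)}{a(s)}\,[s<\pi_x(i)],& V'(g)_{is}&=g(i)\,a(s)\,[s=\pi_g(i)].
\end{aligned}
$$

Their entrywise norms satisfy $\|U\|_1,\|V'\|_1\le36$ and $\|U'\|_\infty,\|V\|_\infty\le1$. Moreover,

$$g(x)=\langle U'(g),U(x)\rangle+\langle V'(g),V(x)\rangle,$$

since the first term collects the coordinates with $\pi_x(i)\le\pi_g(i)$ and the second collects the rest.

The points $(U(x_k)/36,V(x_k))$ are therefore $\varepsilon/72$-split in $\ell_1^{d^2}\oplus\ell_\infty^{d^2}$. Replace the first norm as in Part 2. Lemma 3 now applies with $K=d^{O(\varepsilon^{-2})}$ and $h=O(\varepsilon^{-2}\log d)$.

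*Part 4.* By John's theorem, $X$ has distortion at most $\sqrt d$ from Euclidean space. It thus suffices to prove the bound $2^{O(1/\varepsilon)}$ in Euclidean space. We use the classical argument for triangular matrices [21].

By (1) there are $\theta'_k\in[-1,1]$ such that $A_{ik}=\langle(x_i,1),(g_k,-\theta'_k)\rangle$ has the sign of $i-k-\frac12$ and absolute value at least $\varepsilon/2$. By Hilbert's inequality, the matrix with entries $1/(i-k-\frac12)$ has operator norm at most $\pi$. All the augmented vectors have squared length at most 2, so

$$\frac\varepsilon2(n-1)\ln\frac n2\;\le\;\sum_{i,k}\frac{A_{ik}}{i-k-\frac12}\;\le\;2\pi n.$$

Hence $\ln n=O(1/\varepsilon)$. ◀

## 4 The Diameter Problem in Stable Spaces

We now let the samples grow in order to go below the factor 2. Two configurations of points $x_1,\dots,x_n,q_1,\dots,q_n$ in a metric space $X$ are relevant. Each may occur at any scale $\gamma>0$.

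- In an *$\varepsilon$-ladder*, $\operatorname{dist}(x_i,q_j)\le\gamma$ for $i>j$, and $\operatorname{dist}(x_i,q_j)>(1+\varepsilon)\gamma$ for $i<j$.
- In a *$c$-comatching*, $\operatorname{dist}(x_i,x_j)\le\gamma$ and $\operatorname{dist}(x_i,q_j)\le\gamma$ for $i\ne j$, and $\operatorname{dist}(x_i,q_i)>c\gamma$ for all $i$.

We call $X$ *uniformly stable* if, for every $\varepsilon$, its $\varepsilon$-ladders have bounded length. This is a finite form of the stability of Krivine and Maurey [20]. Let $\kappa(X)$ be the supremum of all $c>1$ for which $X$ has arbitrarily large $c$-comatchings, or 1 if there is no such $c$. By the triangle inequality, $\kappa(X)\le2$.

The first lemma is the usual insertion-only lower bound, as in [1].

▶ **Lemma 6.** *If $1<c<\kappa(X)$, a $c$-approximation on insertion-only streams of length $N$ and aspect ratio at most $2/(c-1)$ requires $\Omega(N/\log N)$ cells. In particular, $\rho(X)\ge\kappa(X)$.*

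**Proof.** Fix a $c$-comatching of size $2N$. Given $z\in\{0,1\}^{N-1}$ and an index $j$, insert the points $x_{2i-z_i}$ and then $q_{2j}$. The diameter exceeds $c\gamma$ if $z_j=0$ and is at most $\gamma$ otherwise. All distances in the stream lie in $[(c-1)\gamma,2\gamma]$.

A cell can be encoded with $O(\log N)$ bits, since only $O(N)$ points are possible. Recovering an arbitrary bit of $z$ from a one-way message with probability $2/3$ requires $\Omega(N)$ bits [19]. ◀

Fix $c>\kappa(X)$ and put $c'=c(1+\varepsilon)^2$. We run Algorithm 1 with the following rules.

- **Growth.** Add $x$ to $S_i$ if some $q\in C_{(1+\varepsilon)\gamma}(S_i)$ has $\operatorname{dist}(x,q)>c'\gamma$.
- **Pruning.** Checkpoint $i$ passes if $C_\gamma(S_{i+1}\cup\dots\cup S_n)\subseteq\bigcup_{j<i}C_{(1+\varepsilon)\gamma}(S_j)$.

The bound on the sample size below is a metric version of a Ramsey argument for graphs [12].

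▶ **Lemma 7.** *These rules are $c'$-sound. If $X$ is uniformly stable, the sample sizes and the number of checkpoints are bounded in terms of $X$, $c$ and $\varepsilon$.*

**Proof.** Let $i$ pass the test, and let $f$ and $q$ be as in the definition of soundness. Then $q\in C_{(1+\varepsilon)\gamma}(S_j)$ for some $j<i$, and $f$ was offered to $S_j$. If $f$ was added, then $\operatorname{dist}(f,q)\le(1+\varepsilon)\gamma$. If it was not added, then $\operatorname{dist}(f,q)\le c'\gamma$ by the growth rule, because samples only grow.

Next, let $x_1,x_2,\dots$ be the points added to one sample, and let $q_1,q_2,\dots$ be the points that caused these additions. The $x_i$ are pairwise within $\gamma$ by Invariant 1, and $\operatorname{dist}(x_i,q_j)\le(1+\varepsilon)\gamma$ for $i<j$. Color a pair $i<j$ red if $\operatorname{dist}(x_j,q_i)\le(1+\varepsilon)^2\gamma$, and blue otherwise. A red clique is a $c$-comatching at scale $(1+\varepsilon)^2\gamma$. A blue clique, read backwards, is an $\varepsilon$-ladder at scale $(1+\varepsilon)\gamma$. Both have bounded size, so Ramsey's theorem bounds the sample size by some $w$.

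Finally, suppose that no checkpoint passes the test. For each $1<i<n$, choose a point $q_i$ that violates the inclusion. It is within $\gamma$ of all points of later samples, while every earlier sample $S_j$ has a point farther than $(1+\varepsilon)\gamma$ from it. Color the pair $j<i$ with the position of that point in $S_j$. There are at most $w$ colors, and a monochromatic clique yields an $\varepsilon$-ladder of the same size. Ramsey's theorem now bounds $n$. ◀

▶ **Theorem 8.** *Let $X$ be uniformly stable. For every $c>\kappa(X)$, a deterministic sliding window algorithm maintains a $c$-approximate diametral pair with $O_{X,c}(\log\alpha)$ cells. Hence $\rho(X)=\kappa(X)$, and this is also the threshold for insertion-only streams.*

**Proof.** Choose $c_0>\kappa(X)$ and $\varepsilon$ with $c_0(1+\varepsilon)^3\le c$. Apply Lemmas 1 and 7 with $c_0$, using a geometric sequence of estimates as in Theorem 2. Lemma 6 gives the lower bound in both models. ◀

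▶ **Corollary 9.** *Theorem 8 applies to $L_p=L_p[0,1]$ for all $1\le p<\infty$. For $1\le p\le2$ we have $\rho(L_p)=2^{1/p}$.*

**Proof.** Every $L_p$-space is stable [20]: for bounded sequences, the two iterated limits of $\|x_i-q_j\|$ agree whenever they exist. Ultrapowers of $L_p$ are again $L_p$-spaces. Arbitrarily long $\varepsilon$-ladders, scaled to $\gamma=1$ and translated, would give a bounded infinite ladder in an ultrapower after dropping the first pair. Along a subsequence, one iterated limit would be at most 1 and the other at least $1+\varepsilon$. So $L_p$ is uniformly stable.

For $p\le2$, the function $\|x-y\|_p^p$ is a squared Hilbert distance [23]. Take a $c$-comatching with $\gamma=1$ and map it to that Hilbert space. Let $V_x$ and $V_q$ be the variances of the two families, and let $\Delta$ be the distance between their means. Then

$$c^p<\frac1n\sum_i\|x_i-q_i\|_p^p\le\Delta^2+2V_x+2V_q\le\frac2{n^2}\sum_{i,j}\|x_i-q_j\|_p^p\le2+\frac8n.$$

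Thus $\kappa(L_p)\le2^{1/p}$. Independent random signs $x_i$, together with $q_i=-x_i$, show equality. ◀

## 5 Lower Bounds

The hard stream consists of about $\sqrt N$ buckets of about $\sqrt N$ points, followed by padding and a query point. An algorithm could succeed by remembering a typical point of the oldest bucket in the window. It could also succeed by noticing that this bucket contains a special point. We show that either task takes $\Omega(\sqrt N)$ bits. We first describe the instance in $\ell_\infty$ and then move it to other spaces.

### The Instance

Let $n=\lfloor\sqrt{N-1}\rfloor$, $M=2n+1$ and $b=100n^2M$. Fix a full binary tree with leaves $1,\dots,M$ from left to right. Let $\lambda$ be the largest number of left turns on a path from the root to a leaf.

A *name* consists of a leaf and a label from $\{1,\dots,b\}$ for each internal node on the path to that leaf. For names $x$ and $y$, write $x\to y$ if both of the following hold.

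- The leaf of $x$ is to the left of the leaf of $y$.
- Their labels agree at the node where the two paths separate, and at every earlier node where both paths turn right.

For each name $x$ define two vectors, with coordinates indexed by the names $f$:

$$P_x(f)=[f\to x]-[f=x],\qquad Q_x(f)=2\,[f=x].\tag{3}$$

In $\ell_\infty$ they satisfy the following conditions with $\eta=0$.

- **(R1)** $\|P_x-P_y\|\le1+\eta$, unless $x\to y$ or $y\to x$.
- **(R2)** $\|Q_x-P_y\|\le1+\eta$ if $x\to y$.
- **(R3)** $\|Q_x-P_x\|\ge3-\eta$.

For (R1), a difference of 2 can only arise from the coordinate values $-1$ and $1$, which forces $x\to y$ or $y\to x$. For (R2), coordinate $x$ has the values 2 and 1, and $Q_x$ vanishes elsewhere. For (R3), use coordinate $x$. The coordinates $x$ and $y$ also show that distinct vectors in (3) are at distance at least 1, and no distance exceeds 3.

Any family of points that satisfies (R1)–(R3) is called an *$\eta$-realization*.

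▶ **Lemma 10.** *Suppose an algorithm stores $B_0$ bits and $S$ stream points, and computes a $c$-approximation on streams from an $\eta$-realization, where $c<(3-\eta)/(1+\eta)$. Then*

$$B:=B_0+S\big\lceil\log_2(M+1)+\lambda\log_2b\big\rceil\ge n/50.$$

**Proof.** Draw independent uniform *shared labels* $s_v$ for the internal nodes, and independent uniform bits $z_1,\dots,z_n$. Let $\sigma(\ell)$ be the name at leaf $\ell$ that uses only shared labels. A *random name* at leaf $\ell$ uses the shared label at each right turn and a fresh uniform label at each left turn.

For $k=1,\dots,n$, bucket $k$ consists of the points $P_x$ for $n$ random names $x$ at leaf $2k-1+z_k$. Choose $j\in\{1,\dots,n\}$ uniformly. After the buckets, insert copies of $P_{\sigma(M)}$ and finally $Q_{\sigma(2j-1)}$, so that the stream has length $(j-1)n+N$. The final window begins with bucket $j$. We compare three distributions.

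- In $\mathcal D_1$ we set $z_j=1$.
- In $\mathcal D_0$ we set $z_j=0$.
- In $\mathcal D_*$ we set $z_j=0$ and choose a uniformly random point of bucket $j$. Its fresh labels are then used as the shared labels at the left turns of the path to leaf $2j-1$.

The last distribution is well defined, because buckets $1,\dots,j$ do not use these shared labels.

Under $\mathcal D_*$, the window contains $P_{\sigma(2j-1)}$, so its diameter is at least $3-\eta$. Under $\mathcal D_1$, every point $P_y$ in the window satisfies $\sigma(2j-1)\to y$. A relation $x\to y$ between two stream points $P_x,P_y$ requires a fresh label to equal the shared label of the same node. The probability that this happens anywhere is at most $n^2M/b=0.01$. Otherwise the diameter is at most $1+\eta$.

Testing whether the output exceeds $1+\eta$ therefore distinguishes $\mathcal D_*$ from $\mathcal D_1$ with advantage at least $0.32$. Fix the random bits of the algorithm so that this remains true.

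A stored point is determined by its leaf, its fresh labels, and the shared labels at its right turns. Given those shared labels, the memory state can be encoded with $B$ bits.

*Comparing $\mathcal D_1$ and $\mathcal D_0$.* Let $W$ be the state after bucket $n$ when all of $z$ is uniform. By independence,

$$\sum_jI(z_j;W,s)\le I(z;W\mid s)\le B.$$

By Pinsker's inequality, the laws of $(W,s)$ given $z_j=0$ and given $z_j=1$ have total variation distance at most $\sqrt{2I(z_j;W,s)}$. The rest of the stream is determined by $s$ and $j$. Averaging over $j$, the advantage between $\mathcal D_1$ and $\mathcal D_0$ is at most $\sqrt{2B/n}$.

*Comparing $\mathcal D_0$ and $\mathcal D_*$.* Fix $j$. Write $s=(s',s'')$, where $s''$ consists of the shared labels at the left turns of the path to leaf $2j-1$. Let $F_1,\dots,F_n$ be the vectors of fresh labels in bucket $j$, and let $W'$ be the state after this bucket. The points seen so far use only shared labels from $s'$. Hence

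$$\sum_iI(F_i;W',s')\le I(F_1,\dots,F_n;W'\mid s')\le B.$$

Under $\mathcal D_0$, the vector $s''$ is uniform and independent of $(W',s')$. Under $\mathcal D_*$, it equals $F_i$ for a random $i$. By Pinsker's inequality, the two laws of $(W',s)$ are within $\sqrt{B/(2n)}$ in total variation. In both cases the rest of the stream is generated from $s$ in the same way, using independent randomness.

Together, $0.32\le\sqrt{2B/n}+\sqrt{B/(2n)}$, which gives $B\ge n/50$. ◀

### Spaces That Are Not Superreflexive

▶ **Theorem 11.** *Every Banach space $X$ that is not superreflexive has an equivalent norm in which, for every $c<3$, any randomized sliding window $c$-approximation requires $\Omega(\sqrt N/\log N)$ cells. One norm serves for all $N$, and the hard streams have aspect ratio at most 3.*

**Proof.** Use the binary tree in which every left child is a leaf, so that $\lambda=1$. A name at leaf $\ell<M$ is a string of $\ell$ labels. A name at leaf $M$ is a string of $M-1$ labels, to which we append a dummy symbol. Then $x\to y$ means that $x$ is a proper prefix of $y$. Together with the empty string, the names form a rooted tree. Write $x^-$ for the parent of $x$.

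*One window size.* Number the nodes of this tree in preorder. Take vectors $w_i$ and functionals $h_k$ from James's theorem, with one more index than there are nodes. If the subtree of $f$ occupies the indices $k,\dots,k'-1$, put $g_f=2(h_k-h_{k'})$. Then $\|g_f\|\le4$. Moreover, $g_f(w_x)$ is 1 if $f$ is a prefix of $x$, and 0 otherwise. Define

$$P_x=2w_{x^-}-w_x,\qquad Q_x=2(w_x-w_{x^-}).$$

These vectors have norm at most 4. The values $g_f(P_x)$ and $g_f(Q_x)$ are exactly those in (3).

*All window sizes.* We construct these systems successively for $N=2,3,\dots$. Let $E$ be the finite-dimensional span of the vectors used so far. Choose finitely many functionals of norm 1 such that every $e\in E$ has value at least $\|e\|/2$ under one of them. Let $Y$ be the common kernel of these functionals and of all earlier $g_f$. For $e\in E$ and $y\in Y$ we have $\|e\|\le2\|e+y\|$, and hence $\|y\|\le3\|e+y\|$.

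The space $X$ is isomorphic to the direct sum of $Y$ and a finite-dimensional Euclidean space. By Lemma 3 and James's theorem, $Y$ is not superreflexive. Build the next system inside $Y$. Extend its functionals $g_f$ by zero on $E$, and then to $X$ by Hahn–Banach. Their norms are at most 12. The functionals of each system now vanish on the vectors of every other system.

Define

$$\|x\|'=\max\Big(\frac{\|x\|}8,\ \sup_g|g(x)|\Big),$$

where $g$ ranges over the functionals $g_f$ of all systems. This norm lies between $\|x\|/8$ and $12\|x\|$. For the difference of two distinct points of one system, the first term is at most 1. The second term is their $\ell_\infty$-distance in (3), which is at least 1. Each system is therefore an isometric copy of (3). Lemma 10 with $\eta=0$, $\lambda=1$ and $\log b=O(\log N)$ gives the claim. ◀

### Low Dimension

The next bound counts bits, so it also covers algorithms that store projections, averages or other sketches. The dimension reduction is the standard way of bounding approximate rank [2].

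▶ **Theorem 12.** *For every $\varepsilon$ and $N\ge2$ there is a norm on $\mathbb R^d$, with $d=O(\varepsilon^{-2}\log^4N)$, in which any randomized sliding window $(3-\varepsilon)$-approximation requires $\Omega(\sqrt N)$ bits. The hard streams have aspect ratio at most 4.*

**Proof.** Use a balanced binary tree, of height $h=O(\log N)$. There are at most $Mb^h=2^{O(\log^2N)}$ names. For a node $v$ on the path of a name $x$, let $k(v,x)$ consist of $v$, the label of $x$ at $v$, and the labels of $x$ at its right turns above $v$. Take orthonormal vectors $e$ indexed by the names and by these keys. Set

$$a_f=e_f+\sum_{v\text{ left turn of }f}e_{k(v,f)},\qquad p_x=-e_x+\sum_{v\text{ right turn of }x}e_{k(v,x)},\qquad q_x=2e_x.$$

Two paths separate at no more than one node. Hence $\langle a_f,p_x\rangle$ and $\langle a_f,q_x\rangle$ are the values in (3). All these vectors have squared length $O(h)$.

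Put $\eta=\varepsilon/5$. The Johnson–Lindenstrauss lemma gives a linear map $\Pi$ into dimension $d=O(h^2\eta^{-2}\log^2N)$ that changes each of these inner products by at most $\eta/2$. Define

$$\|y\|=\max\Big(\zeta\|y\|_2,\ \max_f|\langle\Pi a_f,y\rangle|\Big),$$

where $\zeta>0$ is small enough not to affect distances among the points $\Pi p_x$ and $\Pi q_x$. These distances differ from those in (3) by at most $\eta$. We thus have an $\eta$-realization of aspect ratio at most $(3+\eta)/(1-\eta)\le4$. Since $(3-\eta)/(1+\eta)>3-\varepsilon$, Lemma 10 applies with $S=0$. ◀

For fixed $\varepsilon$, the bound is $2^{\Omega(d^{1/4})}$ bits. We can now prove the main result.

▶ **Theorem 13.** *Let $X$ be a nonzero real Banach space. The maximum of $\rho$ over all equivalent norms on $X$ is 1 if $X$ is finite-dimensional, 2 if $X$ is infinite-dimensional and superreflexive, and 3 otherwise.*

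**Proof.** Let $X$ be finite-dimensional, with any norm. In a $c$-comatching with $c>1$, the points $x_i$ are $(c-1)\gamma$-separated and lie in a ball of radius $\gamma$. In an $\varepsilon$-ladder, the points $x_2,x_4,\dots$ are $\varepsilon\gamma$-separated and lie within $\gamma$ of $q_1$. By compactness, both configurations have bounded size. Theorem 8 gives $\rho=1$.

If $X$ is superreflexive, Theorem 2 and James's theorem give $\rho\le2$ for every equivalent norm. If it is also infinite-dimensional, it contains a normalized basic sequence $e_1,e_2,\dots$. The coordinate functionals of this sequence extend to uniformly bounded functionals $e_i^*$ on $X$. Consider the equivalent norm

$$\max\Big(\frac{\|x\|}2,\ \sup_i|e_i^*(x)|\Big).$$

In this norm, the points $x_i=e_i$ and $q_i=-e_i$ form $c$-comatchings of every size for every $c<2$. Lemma 6 gives $\rho=2$.

If $X$ is not superreflexive, Theorem 11 provides an equivalent norm with $\rho\ge3$. The algorithm of [10] gives $\rho\le3$ for every norm. ◀
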